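# Residual autocorrelations in FARIMA models with uncorrelated but non-independent error terms: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boubacar Maïnassara, Esstafa and Saussereau found the asymptotic distribution of the residual autocorrelations of a FARIMA model driven by a weak white noise. We give a short proof of their theorem, under a weaker mixing condition. The proof includes the consistency and asymptotic normality of the least squares estimator. One inequality for quadratic forms removes the effect of the initial values, and Cauchy's estimates give the uniform convergence of all derivatives. The same expansion yields the limit of their self-normalized statistic when the asymptotic covariance matrix is invertible. An example shows that this last condition cannot be omitted.

## 1. Introduction

Long memory is often described by the FARIMA$(p,d_0,q)$ equation
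$$a(L)(1-L)^{d_0}X_t=b(L)\epsilon_t. \tag{1}$$
Here $L$ is the lag operator and $|d_0|<1/2$. The polynomials $a(z)=1-\sum_{i=1}^pa_iz^i$ and $b(z)=1-\sum_{i=1}^qb_iz^i$ are coprime and have no zero in the closed unit disk, and $X$ is the causal stationary solution. The model is called *weak* when the errors are only required to satisfy

**(A0):** The $\epsilon_t$ are centered and uncorrelated, with common variance $\sigma^2>0$.

A fitted model is usually checked through its residual autocorrelations, following Box and Pierce (1970) and Ljung and Box (1978). Li and McLeod (1986) treated FARIMA models with independent errors. Francq, Roy and Zakoïan (2005) treated weak ARMA models, for which Boubacar Maïnassara and Saussereau (2018) adapted the self-normalization of Lobato (2001). Shao (2011) studied weak FARIMA models with a growing number of lags.

For a fixed number of lags, the weak FARIMA case is due to Boubacar Maïnassara, Esstafa and Saussereau (2019b), hereafter BES. Their Theorem 2 gives the limit law of the residual autocorrelations, and their Theorem 7 is its self-normalized counterpart. Their proof takes the theory of the estimator, and estimates on the truncated filters and their derivatives, from a companion paper (2019a). It then treats a succession of remainder terms.

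There are two difficulties. First, replacing the unobserved past by zeros causes an error of order $t^{-1/2}$ at time $t$. As Robinson (2006) explains, this is just too large for a term-by-term use of the Cauchy–Schwarz inequality. Second, the filters need not be absolutely summable, so uniform convergence in the parameter is not immediate.

We write all the statistics as quadratic forms in a single vector, the vector of residuals at the true parameter. The initial values change such a form by at most a constant times $\log(2n)$ times the operator norm of its matrix (Lemma 2). This settles the first difficulty. The forms are holomorphic in the parameter, so a pointwise mean square bound gives uniform convergence of the forms and of all their derivatives (Lemma 3). This settles the second. No result of BES or of the companion paper is used.

The closest earlier argument is that of Robinson (2005, 2006). For independent errors, he bounded the variance of the truncation error by $K/t$ and controlled its effect on the score by second moment computations. Lemma 2 puts this idea in a form that applies to any matrix and to dependent errors. We also borrow the following devices:

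- the algebra of truncated filters, as in Hualde and Robinson (2011);
- the bound on a cumulant through its largest time gap, as in Doukhan and León (1989);
- the truncation of lags in the central limit theorem, as in Francq and Zakoïan (1998);
- the passage from moment bounds to uniform bounds for random analytic functions, as in Shirai (2012).

Section 2 fixes the setting and Section 3 states the results. The proofs are in Appendix A. Appendix B contains the counterexample, on which no other proof depends.

## 2. Assumptions and least squares estimation

For $\theta=(\theta_1,\dots,\theta_{p+q},d)'$, put $a_\theta(z)=1-\sum_{i=1}^p\theta_iz^i$ and $b_\theta(z)=1-\sum_{i=1}^q\theta_{p+i}z^i$. Let $\theta_0$ be the true parameter. Fix $\delta>0$ and $[d_1,d_2]\subset(-1/2,1/2)$ with $d_1-d_0>-1/2$. The compact set $\Theta_\delta$ consists of the real $\theta$ such that $d\in[d_1,d_2]$ and $a_\theta b_\theta$ has no zero in $|z|<1+\delta$.

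Define the power series
$$\pi_\theta(z)=\frac{a_\theta(z)}{b_\theta(z)}(1-z)^d=\sum_{j\ge0}\pi_j(\theta)z^j,\qquad \lambda_\theta(z)=\frac{\pi_\theta(z)}{\pi_{\theta_0}(z)}=\sum_{j\ge0}\lambda_j(\theta)z^j .$$
The residuals computed with zero initial values, and the least squares criterion, are
$$\tilde\epsilon_t(\theta)=\sum_{j=0}^{t-1}\pi_j(\theta)X_{t-j},\qquad Q_n(\theta)=\frac1n\sum_{t=1}^n\tilde\epsilon_t(\theta)^2,$$
with $\tilde\epsilon_t(\theta)=0$ for $t\le0$. The estimator $\hat\theta_n$ is any measurable minimizer of $Q_n$ over $\Theta_\delta$.

Let $\alpha(h)$ be the strong mixing coefficient between $\sigma(\epsilon_s,s\le0)$ and $\sigma(\epsilon_s,s\ge h)$. We assume the following.

**(A1):** The process $(\epsilon_t)$ is strictly stationary.

**(A2):** The point $\theta_0$ is interior to $\Theta_\delta$.

**(A3):** For some $\nu>0$, $\ \mathbb E|\epsilon_t|^{4+\nu}<\infty$ and $\sum_{h\ge1}h\,\alpha(h)^{\nu/(4+\nu)}<\infty$.

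BES require the weight $(h+1)^2$ in place of $h$, so their assumptions imply these.

Let $\dot\lambda_j=\nabla\lambda_j(\theta_0)$. The components of $\sum_j\dot\lambda_jz^j$ are the functions $-z^i/a(z)$, $z^i/b(z)$ and $\log(1-z)$. Hence $\dot\lambda_0=0$ and $\dot\lambda_j=O(1/j)$. The gradient at $\theta_0$ of the stationary residual $\lambda_\theta(L)\epsilon_t$ is $\dot\epsilon_t=\sum_{j\ge1}\dot\lambda_j\epsilon_{t-j}$, and we set
$$J=2\,\mathbb E\,\dot\epsilon_t\dot\epsilon_t'=2\sigma^2\sum_{j\ge1}\dot\lambda_j\dot\lambda_j' .$$
As in BES, whose statements involve $J^{-1}$, this matrix is taken to be invertible throughout. This amounts to the usual identifiability convention that $\deg a=p$ or $\deg b=q$.

## 3. Diagnostic checking

### 3.1. Limit distribution of the residual autocorrelations

Fix $m\ge1$ and let $\hat e_t=\tilde\epsilon_t(\hat\theta_n)$. Define
$$\gamma(h)=\frac1n\sum_{t=h+1}^n\epsilon_t\epsilon_{t-h},\qquad \hat\gamma(h)=\frac1n\sum_{t=h+1}^n\hat e_t\hat e_{t-h},\qquad \hat\rho(h)=\frac{\hat\gamma(h)}{\hat\gamma(0)} .$$
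The vectors $\gamma_m$, $\hat\gamma_m$ and $\hat\rho_m$ collect the lags $1,\dots,m$. The limits are expressed through
$$\Psi_m=\mathbb E\big[(\epsilon_{t-1},\dots,\epsilon_{t-m})'\dot\epsilon_t'\big]=\sigma^2(\dot\lambda_1,\dots,\dot\lambda_m)',\qquad \Lambda=(\Psi_m\,|\,I_m),$$
$$U_t=\begin{pmatrix}-2J^{-1}\epsilon_t\dot\epsilon_t\\ \epsilon_t(\epsilon_{t-1},\dots,\epsilon_{t-m})'\end{pmatrix},\qquad \Xi=\sum_{h\in\mathbb Z}\mathbb E\,U_tU_{t-h}'=\begin{pmatrix}\Sigma_{\hat\theta}&\Sigma_{\hat\theta,\gamma_m}\\ \Sigma_{\hat\theta,\gamma_m}'&\Gamma_{m,m}\end{pmatrix}.$$

**Proposition 1.** *Under (A0)–(A3), the series defining $\Xi$ converges, and $\sqrt n\big((\hat\theta_n-\theta_0)',\gamma_m'\big)'$ converges in law to $\mathcal N(0,\Xi)$.*

The main result is Theorem 2 of BES.

**Theorem 2.** *Under (A0)–(A3),*
$$\sqrt n\,\hat\gamma_m\xrightarrow{\ \mathcal D\ }\mathcal N(0,\Sigma_{\hat\gamma_m})\qquad\text{and}\qquad\sqrt n\,\hat\rho_m\xrightarrow{\ \mathcal D\ }\mathcal N(0,\sigma^{-4}\Sigma_{\hat\gamma_m}),$$
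*where*
$$\Sigma_{\hat\gamma_m}=\Lambda\Xi\Lambda'=\Gamma_{m,m}+\Psi_m\Sigma_{\hat\theta}\Psi_m'+\Psi_m\Sigma_{\hat\theta,\gamma_m}+\Sigma_{\hat\theta,\gamma_m}'\Psi_m' .$$

These results are proved in Subsections A.2 and A.3. The limit laws may be degenerate.

**Remark 1.** By continuous mapping, the Box–Pierce statistic $n\sum_{h=1}^m\hat\rho(h)^2$ and its Ljung–Box version converge in law to a weighted sum of $m$ independent $\chi^2_1$ variables. The weights are the eigenvalues of $\sigma^{-4}\Sigma_{\hat\gamma_m}$. This is Theorem 3 of BES.

### 3.2. Limit distribution of the self-normalized statistic

Define $\hat J$ and $\hat\Psi_m$ by replacing $\epsilon_t$, $\dot\epsilon_t$ and $\mathbb E$ with $\hat e_t$, $\nabla\tilde\epsilon_t(\hat\theta_n)$ and $n^{-1}\sum_{t=1}^n$. Define $\hat\Lambda$ and $\hat U_t$ by the same substitutions, and put
$$\hat S_t=\sum_{j=1}^t(\hat\Lambda\hat U_j-\hat\gamma_m),\qquad \hat C_m=\frac1{n^2}\sum_{t=1}^n\hat S_t\hat S_t',$$
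$$Q_m^{\rm SN}=n\hat\gamma_m'\hat C_m^{-1}\hat\gamma_m=n\hat\gamma(0)^2\hat\rho_m'\hat C_m^{-1}\hat\rho_m .$$
For a standard Brownian motion $W$ in $\mathbb R^m$, let
$$V_m=\int_0^1\{W(r)-rW(1)\}\{W(r)-rW(1)\}'dr,\qquad \mathcal U_m=W(1)'V_m^{-1}W(1).$$

**Theorem 3.** *Assume (A0)–(A3) and that $\Sigma_{\hat\gamma_m}$ is invertible. Then $Q_m^{\rm SN}$ is defined with probability tending to one, and it converges in law to $\mathcal U_m$.*

In Theorem 7 of BES, the stated hypothesis is instead

**(A4):** The law of $\epsilon_t$ has a positive density near zero.

Their argument also uses the positive definiteness of $\Xi$, which implies that of $\Sigma_{\hat\gamma_m}$. The next result shows that (A4) cannot replace invertibility.

**Proposition 4.** *There is a FARIMA$(0,1/4,0)$ model satisfying (A0)–(A4), whose noise is geometrically mixing with moments of all orders, for which $Q_2^{\rm SN}$ does not converge in law to $\mathcal U_2$.*

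## Appendix A: Proofs

The letter $K$ denotes constants that do not depend on $n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the norm of $\mathbb L^r(\mathbb P)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. A prime denotes transposition without conjugation.

We use three classical results.

**(D)** If $Y$ is measurable with respect to $(\epsilon_u)_{u\le t}$, $Z$ is measurable with respect to $(\epsilon_u)_{u\ge t+h}$, and $1/r+1/s<1$, then $|\mathrm{Cov}(Y,Z)|\le12\,\alpha(h)^{1-1/r-1/s}\|Y\|_r\|Z\|_s$ (Davydov, 1968).

**(I)** Let $(Y_t)$ be a centered, strictly stationary sequence of vectors with $\mathbb E|Y_t|^{2+s}<\infty$ and $\sum_h\alpha_Y(h)^{s/(2+s)}<\infty$ for some $s>0$. Then $n^{-1/2}\sum_{t=1}^nY_t$ converges in law to $\mathcal N(0,\Sigma_Y)$, where $\Sigma_Y=\sum_h\mathbb EY_0Y_h'$ (Ibragimov, 1962). If $\Sigma_Y$ is invertible, $n^{-1/2}\sum_{t=1}^{\lfloor nr\rfloor}Y_t$ converges in law to $\Sigma_Y^{1/2}W(r)$ in the Skorokhod space (Oodaira and Yoshihara, 1972; Phillips and Durlauf, 1986, for vectors). Only Theorem 3 needs the functional statement.

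**(B)** In a separable metric space, suppose that $Y_{n,l}\to Y_l^*$ in law as $n\to\infty$, that $Y_l^*\to Y^*$ in law, and that $\sup_n\mathbb E\,\mathrm{dist}(Y_n,Y_{n,l})\to0$ as $l\to\infty$. Then $Y_n\to Y^*$ in law (Billingsley, 1999, Theorem 3.2).

### A.1. Preliminary results

The coefficient of $z^j$ in $(1-z)^c$ is $\prod_{i=1}^j\{1-(1+c)/i\}$. Since $|1-x|\le\exp(-\operatorname{Re}x+|x|^2/2)$, its modulus is at most
$$K(j+1)^{-1-\operatorname{Re}c}, \tag{2}$$
uniformly for $c$ in a bounded subset of $\mathbb C$. Multiplication by a series with geometrically decaying coefficients preserves this bound.

Let $L_n$ be the $n\times n$ matrix with ones just below the diagonal and zeros elsewhere. Put
$$\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_n)',\qquad \mathbf e=(\tilde\epsilon_1(\theta_0),\dots,\tilde\epsilon_n(\theta_0))' .$$
As $L_n$ is nilpotent, any power series can be evaluated at $L_n$, and evaluation respects products. Therefore
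$$(\tilde\epsilon_1(\theta),\dots,\tilde\epsilon_n(\theta))'=\pi_\theta(L_n)(X_1,\dots,X_n)'=\lambda_\theta(L_n)\,\mathbf e. \tag{3}$$

**Lemma 1.** *We have*
$$\sup_{s,t}\sum_{u,v}|\mathrm{Cov}(\epsilon_s\epsilon_t,\epsilon_u\epsilon_v)|<\infty. \tag{4}$$
*Consequently, for every finitely supported complex array $A=(A_{st})_{s,t\in\mathbb Z}$,*
$$\Big\|\sum_{s,t}A_{st}\epsilon_s\epsilon_t-\sigma^2\operatorname{tr}A\Big\|_2\le K\|A\|_F. \tag{5}$$

*Proof.* Unless $(u,v)$ is $(s,t)$ or $(t,s)$, the covariance in (4) is the fourth cumulant of the four variables. Order the four times and, if they are not all equal, split them at a largest gap. By (A0), the cumulant is the covariance between the product of the variables before the gap and the product of those after it.

If $\max(|u-s|,|v-s|)=r\ge1$, the gap is at least $r/3$. By (D) and Hölder's inequality, the cumulant is then at most $K\alpha(\lceil r/3\rceil)^{\nu/(4+\nu)}$ in modulus. There are $8r$ such pairs $(u,v)$, so (A3) gives (4). For (5), expand the variance and use $2|A_{st}A_{uv}|\le|A_{st}|^2+|A_{uv}|^2$. $\square$

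**Lemma 2.** *For every complex $n\times n$ matrix $M$,*
$$\|\mathbf e'M\mathbf e-\boldsymbol\epsilon'M\boldsymbol\epsilon\|_2\le K\|M\|\log(2n).$$

*Proof.* Let $\pi_j$ and $\psi_j$ be the coefficients of $\pi_{\theta_0}$ and $1/\pi_{\theta_0}$, so that $X_t=\sum_j\psi_j\epsilon_{t-j}$. Since the two series are reciprocal,
$$\tilde\epsilon_t(\theta_0)=\epsilon_t+\sum_{s\ge1}\phi_{ts}\epsilon_{1-s},\qquad \phi_{ts}=\sum_{i=1}^t\pi_{i-1}\psi_{t+s-i}=-\sum_{i=1}^s\psi_{i-1}\pi_{t+s-i}. \tag{6}$$
By (2), $|\pi_j|\le K(j+1)^{-1-\beta}$ and $|\psi_j|\le K(j+1)^{-1+\beta}$ with $\beta=d_0$. When $d_0=0$ both sequences decay geometrically, and we take $\beta=1/4$ instead.

If $\beta>0$, use the last sum in (6) and multiply its $i$-th term by $1=\{i+(t+s-i)\}/(t+s)$. This gives
$$|\phi_{ts}|\le\frac K{t+s}\sum_{i=1}^s\big\{s^\beta(t+s-i)^{-1-\beta}+i^{\beta-1}t^{-\beta}\big\}\le K\frac{(s/t)^\beta}{t+s}. \tag{7}$$
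If $\beta<0$, the same computation on the other sum, with $(s,t,\beta)$ replaced by $(t,s,-\beta)$, gives the same final bound. As $|\beta|<1/2$, splitting at $s=t$ yields $\sum_s\phi_{ts}^2\le K/t$.

Thus $\mathbf e=\boldsymbol\epsilon+\Phi\boldsymbol\zeta$, where $\boldsymbol\zeta=(\epsilon_0,\epsilon_{-1},\dots)'$ and $\Phi=(\phi_{ts})_{t\le n,\,s\ge1}$ satisfies $\|\Phi\|_F^2\le K\log(2n)$. Hence
$$\mathbf e'M\mathbf e-\boldsymbol\epsilon'M\boldsymbol\epsilon=\boldsymbol\epsilon'(M+M')\Phi\boldsymbol\zeta+\boldsymbol\zeta'\Phi'M\Phi\boldsymbol\zeta. \tag{8}$$
The first form on the right pairs positive times with nonpositive times. Its array therefore has zero trace, and its Frobenius norm is at most $2\|M\|\|\Phi\|_F$. For the second form, both the modulus of the trace and the Frobenius norm are at most $\|M\|\|\Phi\|_F^2$. Apply (5) with $\Phi$ restricted to finitely many columns, and conclude by Fatou's lemma. $\square$

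For a fixed $h\ge0$, define
$$g_{n,h}(\theta,\vartheta)=\frac1n\sum_{t=1}^n\tilde\epsilon_t(\theta)\tilde\epsilon_{t-h}(\vartheta),\qquad g_h(\theta,\vartheta)=\sigma^2\sum_{j\ge0}\lambda_{j+h}(\theta)\lambda_j(\vartheta).$$

**Lemma 3.** *The function $g_h$ is analytic near $\Theta_\delta^2$, and its series may be differentiated term by term. For every partial derivative $\partial$, of any order including zero, $\sup_{\Theta_\delta^2}|\partial g_{n,h}-\partial g_h|$ belongs to $\mathbb L^2$ and tends to $0$ in $\mathbb L^2$.*

*Proof.* Choose $\kappa\in(0,1/2)$ with $d_1-d_0>-\kappa$. Let $\Omega\subset\mathbb C^{p+q+1}$ be a bounded open neighborhood of $\Theta_\delta$ on which $\operatorname{Re}d-d_0>-\kappa$ and $b_\theta(z)$ is bounded away from zero for $|z|\le1+\delta/2$. The coefficients of $a_\theta b/(b_\theta a)$ then decay geometrically, uniformly on $\Omega$. So (2) gives
$$|\lambda_j(\theta)|\le K(j+1)^{\kappa-1},\qquad\theta\in\Omega .$$
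Each $\lambda_j$ is a polynomial in $\theta$. Hence $g_h$ is a uniformly convergent series of holomorphic functions on $\Omega^2$, which proves the first assertion.

The same bound gives $\|\lambda_\theta(L_n)\|\le\sum_{j<n}|\lambda_j(\theta)|\le Kn^\kappa$ and $\|\lambda_\theta(L_n)\|_F\le K\sqrt n$. By (3), $ng_{n,h}=\mathbf e'M\mathbf e$ with $M=\lambda_\theta(L_n)'L_n^h\lambda_\vartheta(L_n)$. This matrix satisfies
$$\|M\|\le Kn^{2\kappa},\qquad\|M\|_F\le Kn^{\kappa+1/2},\qquad\operatorname{tr}M=\sum_{j\ge0}(n-j-h)_+\lambda_{j+h}(\theta)\lambda_j(\vartheta).$$
In particular,
$$|\sigma^2\operatorname{tr}M-ng_h|\le K\sum_{j\ge0}\min(n,j+h)(j+1)^{2\kappa-2}\le Kn^{2\kappa}.$$
Lemma 2 and (5) now give, at every point of $\Omega^2$,
$$\|g_{n,h}-g_h\|_2\le K\{n^{2\kappa-1}\log(2n)+n^{\kappa-1/2}\}\longrightarrow0 .$$
By Cauchy's estimates and the mean value property, every holomorphic $f$ on $\Omega^2$ satisfies $\sup_{\Theta_\delta^2}|\partial f|^2\le K\int_{\Omega^2}|f|^2$. Apply this to $f=g_{n,h}-g_h$ and take expectations. $\square$

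For a square-summable sequence $y=(y_j)_{j\ge1}$ of real vectors, put
$$Z_n(y)=\sum_{j\ge1}y_j\,\boldsymbol\epsilon'L_n^j\boldsymbol\epsilon,\qquad Y_t(y)=\sum_{j\ge1}y_j\epsilon_t\epsilon_{t-j},\qquad\Sigma(y)=\sum_{h\in\mathbb Z}\mathbb E\,Y_0(y)Y_h(y)' .$$

**Lemma 4.** *These series converge, and $\Sigma$ is continuous on $\ell^2$. Moreover,*
$$\|Z_n(y)\|_2\le K\sqrt n\,\|y\|_{\ell^2}, \tag{9}$$
*and $n^{-1/2}Z_n(y)$ converges in law to $\mathcal N(0,\Sigma(y))$.*

*Proof.* Inequality (5) gives (9) and the convergence of $Y_t(y)$ in $\mathbb L^2$. The array $\sum_h|\mathbb E\,\epsilon_0\epsilon_{-i}\epsilon_h\epsilon_{h-j}|$, indexed by $i,j\ge1$, is symmetric and has bounded row sums by (4). So $\Sigma(y)$ converges absolutely, and its entries are bounded quadratic forms on $\ell^2$.

Let $y^{(l)}$ be $y$ with its terms beyond $l$ set to zero. The sequence $Y_t(y^{(l)})$ has a moment of order $2+\nu/2$, and its mixing coefficients are at most $\alpha(h-l)$ for $h>l$. Thus (I) applies to it. Its partial sums differ from $Z_n(y^{(l)})$ only by the finitely many terms with $1\le t\le j\le l$. This proves the limit theorem for $y^{(l)}$. To pass to $y$, apply (9) to $y-y^{(l)}$ and use (B). $\square$

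### A.2. Proof of Proposition 1

**Step 1: consistency.** By Lemma 3, $Q_n(\theta)=g_{n,0}(\theta,\theta)$ converges uniformly, in probability, to the continuous function
$$Q(\theta)=\sigma^2\Big\{1+\sum_{j\ge1}\lambda_j(\theta)^2\Big\}.$$
This function is minimal exactly when $\lambda_\theta\equiv1$. In that case $d=d_0$, as one sees by letting $z\to1$, and $a_\theta b=ab_\theta$. These equations are affine in $\theta$, so $\lambda\equiv1$ along the segment from $\theta_0$ to $\theta$. Differentiating at $\theta_0$ gives $\dot\lambda_j'(\theta-\theta_0)=0$ for all $j$. Thus $J(\theta-\theta_0)=0$ and $\theta=\theta_0$.

The minimizer of $Q$ on the compact set $\Theta_\delta$ is therefore unique, and $\hat\theta_n\to\theta_0$ in probability.

**Step 2: Taylor expansion.** Put
$$F_n(\theta)=\big(\nabla Q_n(\theta)',\,g_{n,1}(\theta,\theta),\dots,g_{n,m}(\theta,\theta)\big)',$$
and define $F$ in the same way from $Q$ and the $g_h$. Since $\lambda_0\equiv1$ and $\lambda_j(\theta_0)=0$ for $j\ge1$, the Jacobian of $F$ at $\theta_0$ is
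$$D=\begin{pmatrix}J\\ \Psi_m\end{pmatrix}.$$
Let $\omega_n$ be the supremum over $\Theta_\delta$ of the norm of the Jacobian of $F_n-F$. Lemma 3 gives $\|\omega_n\|_2\to0$. On a ball centered at $\theta_0$ and contained in $\Theta_\delta$, the mean value inequality gives
$$|F_n(\theta)-F_n(\theta_0)-D(\theta-\theta_0)|\le(\omega_n+K|\theta-\theta_0|)\,|\theta-\theta_0|. \tag{10}$$

Let $\iota_j$ be the $j$-th unit vector of $\mathbb R^m$, with $\iota_j=0$ for $j>m$, and let $w_j=(2\dot\lambda_j',\iota_j')'$. By (3),
$$nF_n(\theta_0)=\sum_{j\ge1}w_j\,\mathbf e'L_n^j\mathbf e .$$
Each coordinate is a quadratic form whose matrix has norm at most $\sum_{j<n}|w_j|\le K\log(2n)$. So Lemma 2 gives
$$\|nF_n(\theta_0)-Z_n(w)\|_2\le K\log^2(2n). \tag{11}$$

**Step 3: conclusion.** With probability tending to one, $\hat\theta_n$ lies in the open ball and $\nabla Q_n(\hat\theta_n)=0$. Then (10) and (11) give
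$$\begin{pmatrix}0\\ \hat\gamma_m\end{pmatrix}=\frac{Z_n(w)}n+\begin{pmatrix}J\\ \Psi_m\end{pmatrix}(\hat\theta_n-\theta_0)+o_{\mathbb P}\big(n^{-1/2}+|\hat\theta_n-\theta_0|\big). \tag{12}$$
Since $J$ is invertible, the upper block and (9) show that $\hat\theta_n-\theta_0=O_{\mathbb P}(n^{-1/2})$. The remainder in (12) is therefore $o_{\mathbb P}(n^{-1/2})$.

Set $\tilde w_j=\operatorname{diag}(-J^{-1},I_m)\,w_j$. The lower block of $Z_n(w)/n$ is $\gamma_m$, so
$$\sqrt n\begin{pmatrix}\hat\theta_n-\theta_0\\ \gamma_m\end{pmatrix}=\frac{Z_n(\tilde w)}{\sqrt n}+o_{\mathbb P}(1).$$
Finally $Y_t(\tilde w)=U_t$, so $\Sigma(\tilde w)=\Xi$ and Lemma 4 completes the proof. $\square$

### A.3. Proof of Theorem 2

The lower block of (12) reads
$$\hat\gamma_m=\gamma_m+\Psi_m(\hat\theta_n-\theta_0)+o_{\mathbb P}(n^{-1/2}).$$
Proposition 1 then gives the limit $\mathcal N(0,\Lambda\Xi\Lambda')$ for $\sqrt n\,\hat\gamma_m$. By Step 1, $\hat\gamma(0)=Q_n(\hat\theta_n)\to\sigma^2$ in probability, and the limit of $\sqrt n\,\hat\rho_m$ follows. $\square$

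### A.4. Proof of Theorem 3

Let $\mathbb H$ be the space of $\mathbb R^m$-valued functions on $[0,1]$ that are square integrable for Lebesgue measure plus a unit mass at $1$. For a sequence $x=(x_t)$, put
$$|x|_n^2=|x_n|^2+\frac1n\sum_{t=1}^n|x_t|^2 .$$
This is the squared norm in $\mathbb H$ of $r\mapsto x_{\lceil nr\rceil}$. Working in $\mathbb H$ makes a maximal inequality unnecessary.

**Step 1: linearization of the partial sums.** The entries of $\hat\Psi_m$ and $\hat J/2$ are partial derivatives of the $g_{n,h}$ at $(\hat\theta_n,\hat\theta_n)$. By Lemma 3 and the consistency of $\hat\theta_n$,
$$\hat B:=(-\hat\Psi_m\hat J^{-1}\,|\,I_m)\longrightarrow B:=(-\Psi_mJ^{-1}\,|\,I_m)$$
in probability. Note that $BD=0$. The definitions give
$$T_t:=\sum_{j=1}^t\hat\Lambda\hat U_j=\hat B\,tF_t(\hat\theta_n).$$
On the event $\nabla Q_n(\hat\theta_n)=0$, we thus have $T_n=n\hat\gamma_m$ and $\hat S_t=T_t-(t/n)T_n$.

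Apply (10) and (11) with sample size $t$, at the point $\hat\theta_n$. Since $\mathbb E|\omega|_n^2\to0$ by Cesàro's lemma, we obtain
$$tF_t(\hat\theta_n)=Z_t(w)+tD(\hat\theta_n-\theta_0)+\Delta_t,\qquad|\Delta|_n=o_{\mathbb P}(\sqrt n). \tag{13}$$
The first two terms on the right are $O_{\mathbb P}(\sqrt n)$ in the norm $|\cdot|_n$. Multiplying by $\hat B$ and setting $y_j=Bw_j=\Lambda\tilde w_j$, we get
$$|T-Z(y)|_n=o_{\mathbb P}(\sqrt n),\qquad\Sigma(y)=\Sigma_{\hat\gamma_m}.$$

**Step 2: limit theorem.** For large $l$ the matrix $\Sigma(y^{(l)})$ is invertible. The functional part of (I) then shows that $n^{-1/2}Z_{\lceil n\cdot\rceil}(y^{(l)})$ converges in law to $\Sigma(y^{(l)})^{1/2}W$ in $\mathbb H$. By (9),
$$n^{-1}\mathbb E\,|Z(y-y^{(l)})|_n^2\le K\|y-y^{(l)}\|_{\ell^2}^2 .$$
So (B) and Step 1 show that $n^{-1/2}T_{\lceil n\cdot\rceil}$ converges in law to $\Sigma_{\hat\gamma_m}^{1/2}W$ in $\mathbb H$.

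The maps $x\mapsto x(1)$ and $x\mapsto\int_0^1\{x(r)-rx(1)\}\{x(r)-rx(1)\}'dr$ are continuous on $\mathbb H$, and $|\lceil nr\rceil/n-r|\le1/n$. Hence
$$(\sqrt n\,\hat\gamma_m,\ \hat C_m)\xrightarrow{\ \mathcal D\ }\big(\Sigma_{\hat\gamma_m}^{1/2}W(1),\ \Sigma_{\hat\gamma_m}^{1/2}V_m\Sigma_{\hat\gamma_m}^{1/2}\big).$$
The values of the Brownian bridge at $m$ distinct interior points are almost surely linearly independent, so $V_m$ is almost surely invertible. The result follows by continuous mapping. $\square$

## Appendix B: Example with a singular matrix $\Sigma_{\hat\gamma_m}$

We prove Proposition 4. In the example, one linear combination of residual autocovariances is dominated by the effect of the initial values.

**Step 1: the noise.** Take independent variables $\xi_t\sim\mathcal N(0,1)$ and $\chi_t\sim\text{Bernoulli}(1/2)$. Define stationary sequences by
$$\eta_t=\xi_t\chi_t(1-\chi_{t-1})(1-\chi_{t-2}),\qquad x_t=\tfrac12x_{t-1}+\eta_t,\qquad\epsilon_t=x_{t-1}-\tfrac12x_t .$$
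The filter from $\eta$ to $\epsilon$ is $(z-\frac12)/(1-\frac z2)$, which has modulus one on the unit circle (see Breidt, Davis and Trindade, 2001, for such filters). So $\epsilon$ is a white noise with moments of all orders. Given $(\chi_s)$, the variable $\epsilon_t$ is Gaussian with almost surely positive variance, so (A4) holds.

The Markov chain $(x_t,\chi_t,\chi_{t-1})$ satisfies the drift condition $\mathbb E(|x_{t+1}|\mid\text{past})\le|x_t|/2+1$. With probability $1/8$ the next three values of $\chi$ are $0,0,1$, and then $x_{t+3}=x_t/8+\xi_{t+3}$. Thus, on each set where $|x|$ is bounded, the three-step kernel dominates a fixed nonzero measure. By Harris' theorem (Hairer and Mattingly, 2011), these two conditions bound the total variation distance to equilibrium after $h$ steps by $K(1+|x_0|)\varrho^h$ for some $\varrho<1$. Hence $\epsilon$ is geometrically mixing.

For $h=1,2$ we have $\eta_t\eta_{t-h}=0$, and therefore
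$$\epsilon_t\epsilon_{t-h}=\epsilon_t\epsilon_{t-h}-\eta_t\eta_{t-h}=\tfrac34(x_{t-1}x_{t-1-h}-x_tx_{t-h}).$$
These terms telescope. With $M=2L_n^2-L_n$, it follows that $\|\boldsymbol\epsilon'M\boldsymbol\epsilon\|_2\le K$.

Take $p=q=0$, $d_0=1/4$, $[d_1,d_2]=[0.1,0.4]$ and $m=2$. Put $c=(-1,2)'$ and $N_n=\mathbf e'M\mathbf e$. Here $\dot\lambda_j=-1/j$, so $c'\Psi_2=0$ and $c'\Sigma_{\hat\gamma_2}c=0$.

**Step 2: effect of the estimation.** Let $f_n=2g_{n,2}-g_{n,1}$, so that $nf_n(\theta_0,\theta_0)=N_n$. The two first derivatives of $f_n$ at $(\theta_0,\theta_0)$ equal $n^{-1}\mathbf e'A\mathbf e$, where $A$ is $\{\log(I_n-L_n)\}'M$ or $M\log(I_n-L_n)$. In both cases
$$\|A\|\le K\log(2n),\qquad\|A\|_F\le K\sqrt n,\qquad|\operatorname{tr}A|\le1 .$$
By Lemmas 1 and 2, these derivatives are $O(n^{-1/2})$ in $\mathbb L^2$. By Lemma 3, the suprema of the second derivatives are bounded in $\mathbb L^2$.

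Taylor's formula now shows that $c'\hat\Psi_2=\partial_\theta f_n(\hat\theta_n,\hat\theta_n)=O_{\mathbb P}(n^{-1/2})$. It also shows that $tf_t(\hat\theta_n,\hat\theta_n)-N_t$ is $O_{\mathbb P}(1)$ in the norm $|\cdot|_n$. Moreover,
$$c'T_t=tf_t(\hat\theta_n,\hat\theta_n)-c'\hat\Psi_2\hat J^{-1}\,t\nabla Q_t(\hat\theta_n).$$
By (13), whose proof does not use the invertibility of $\Sigma_{\hat\gamma_m}$, the sequence $t\nabla Q_t(\hat\theta_n)$ is $O_{\mathbb P}(\sqrt n)$ in the same norm. Hence $|c'T-N|_n=O_{\mathbb P}(1)$.

**Step 3: effect of the initial values.** Let $R=\Phi\Phi'$ and $\mu_n=\sigma^2\operatorname{tr}(MR)$. By (7), for $i\le j$,
$$|R_{ij}|\le K(ij)^{-1/4}\sum_{s\ge1}\frac{s^{-1/2}}{j+s}\le Ki^{-1/4}j^{-3/4}.$$
Thus $\|\Phi'M\Phi\|_F^2=\operatorname{tr}(M'RMR)\le9\|R\|_F^2\le K\log(2n)$. Then (8) and (5) give
$$\|N_n-\mu_n\|_2\le K\sqrt{\log(2n)}.$$

In this model $\psi_j$ is positive and of exact order $j^{-3/4}$. For $j\ge1$, $-\pi_j$ is positive, decreasing and of exact order $j^{-5/4}$. By (6), $\phi_{ts}$ is positive and decreasing in $t$, and
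$$\phi_{ts}\ge|\pi_{t+s-1}|\sum_{i<s}\psi_i\ge\frac1{Kt}\qquad\text{for }t\le s\le2t .$$
Consequently, for $t\ge3$,
$$\frac1{Kt}\le\sigma^2R_{tt}\le\sigma^2(2R_{t,t-2}-R_{t,t-1})=\mu_t-\mu_{t-1}\le\frac Kt .$$
So $\mu_n\ge K^{-1}\log n$ for large $n$, while $|\mu_n-\mu_t|\le K\log(n/t)$ for $t\le n$. Since $n^{-1}\sum_{t\le n}\log^2(n/t)\le2$, these bounds and Step 2 give
$$\big|c'T/\mu_n-1\big|_n\longrightarrow0\quad\text{in probability.}$$

**Step 4: conclusion.** Suppose that $Q_2^{\rm SN}$ is defined and that $\nabla Q_n(\hat\theta_n)=0$. The Cauchy–Schwarz inequality gives
$$Q_2^{\rm SN}\ge\frac{n(c'\hat\gamma_2)^2}{c'\hat C_2c}=\frac{(c'T_n)^2}{n^{-1}\sum_{t=1}^n\{c'T_t-(t/n)c'T_n\}^2}.$$
By Step 3, the right-hand side converges in probability to $1/\int_0^1(1-r)^2dr=3$. Hence $\mathbb P(Q_2^{\rm SN}<2)\to0$. On the other hand $\mathbb P(\mathcal U_2<2)>0$, because $W(1)$ is independent of $V_2$. So $Q_2^{\rm SN}$ does not converge in law to $\mathcal U_2$. $\square$
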